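# Chi-Square Confidence Sets for Identified Sets of Vector Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Christensen and Tamer (2018) cover the identified set of a scalar parameter by comparing the profile quasi-likelihood ratio with a $\chi^2_1$ quantile. They leave the vector case open. We determine how far their procedure extends in regular models where the identified set for $\mu\in\mathbb R^k$ is a convex body whose support function has a nonvanishing, Lipschitz derivative with respect to the reduced-form parameter. The $\chi^2_k$ cutoff is asymptotically valid if, to first order, the set changes only by translation and by adding multiples of one convex set. Unit nonresponse is an example. In every other such model, and at every level, this cutoff undercovers once $\mu$ is shifted by a suitable point-identified vector. We also find the cost of restoring coverage when $k\ge2$. For means of coarsened data in the unit ball whose support function has standard deviation at least $\sigma$, the smallest cutoff that is always asymptotically valid is $(k-1)\log(1/\sigma)+O(\log\log(1/\sigma))$. There are also smooth Gaussian models in which no confidence set improves appreciably on projection in minimax excess mean width.

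## 1 Introduction

Confidence sets (CSs) for identified sets usually need a simulated or resampled critical value. Procedure 3 of Chen, Christensen and Tamer (2018), henceforth CCT, is an exception. For a scalar subvector it takes a contour set of the profile quasi-likelihood ratio (QLR) at the same $\chi^2_1$ cutoff that one would use under point identification. Their Theorem 4.4 gives conditions under which this set covers the whole identified set $M_I$. At the end of their Section 4.3, CCT suggest treating vector subvectors with a larger number of degrees of freedom, and note that sufficient conditions may be hard to find. (Numbering refers to their September 2017 version, arXiv:1605.00499.)

This paper answers that question for regular models in which $M_I\subset\mathbb R^k$ is a convex body that varies differentiably with the reduced form. There are three findings.

First, we characterize when $k$ degrees of freedom suffice. Call a model *single-shape* if, to first order, its identified set can only be translated and have a multiple of one fixed convex set added or removed. The $\chi^2_k$ cutoff is valid in all single-shape models. In any other model it fails, at any prescribed level, after some point-identified vector is added to $\mu$. All intervals have the same shape, so every scalar model is single-shape. This explains CCT's theorem.

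Second, we find the smallest valid cutoff for means of coarsened data when $k\geq2$. If the observed sets lie in the unit ball and their support function has standard deviation at least $\sigma$ in every direction, the cutoff is $(k-1)\log(1/\sigma)$ to leading order. In particular, no finite cutoff depending only on $k$ and the level is valid.

Third, the difficulty is not specific to profile QLR sets. For every $k\ge2$ and every reduced-form dimension $d\ge2$, there are smooth Gaussian models in which projection of the full-vector CS is nearly minimax among all CSs for $M_I$.

**Literature Review.** The closest result is CCT's Theorem 4.4. General CSs for identified sets are due to Chernozhukov, Hong and Tamer (2007) and Romano and Shaikh (2010). For convex sets, Beresteanu and Molinari (2008), Kaido (2016) and Adusumilli and Otsu (2017) obtain limits that are functionals of a support-function process. Kurisu, Okamoto and Otsu (2026) use a studentized support-function band. These methods estimate their critical values from the data. Lemma 4.1 below is a limit result of the same familiar kind. Our contribution is to determine when a fixed cutoff bounds that limit, and how large the cutoff must be.

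Imbens and Manski (2004), Cox and Shi (2023) and Imai and Okamoto (2026) study coverage of the parameter, which is a weaker requirement. Geometric bounds on Gaussian suprema go back to Hotelling (1939). Andrews and Mikusheva (2016) give chi-square type bounds that depend on curvature, whereas Lemma 4.2 allows corners. Tools borrowed from convex geometry are credited where they are used.

Section 2 describes the procedure and Section 3 introduces two examples. Section 4 states the main results, Section 5 applies them, and Section 6 concludes. Proofs are in the Appendix.

## 2 Description of the Procedure

Write $\theta=(\mu,\eta)\in\Theta$ with $\mu\in\mathbb R^k$. Let $\Theta_I$ be the identified set and $M_I$ its projection on $\mu$. Given a sample criterion $L_n$, define
$$Q_n(\theta)=2n\Big[\sup_{\Theta}L_n-L_n(\theta)\Big],\qquad \widehat M(c)=\Big\{\mu:\inf_{\eta}Q_n(\mu,\eta)\le c\Big\}.$$
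As in CCT, $\alpha$ is the coverage level and $\chi^2_{k,\alpha}$ is the $\alpha$ quantile of $\chi^2_k$.

**[Procedure 3 for vector subvectors]** Report $\widehat M(\chi^2_{k,\alpha})$ as a $100\alpha\%$ CS for $M_I$.

The set $\widehat M(c)$ contains $M_I$ exactly when
$$PQ_n:=\sup_{\mu\in M_I}\inf_\eta Q_n(\mu,\eta)\le c.$$
In a regular model with a $d$-dimensional reduced form, the projection CS is $\widehat M(\chi^2_{d,\alpha})$.

Throughout, $h_K(u)=\sup_{x\in K}u'x$ is the support function of $K$, $\mathbb B$ is the closed unit ball, and $x_+=\max(x,0)$. All statistics are assumed measurable.

## 3 Two Examples

Both examples are *coarsened-data models*. We observe i.i.d. copies of $J\in\{0,\dots,d\}$, with true probabilities $p_j>0$. A latent vector with mean $\mu$ lies in $A_J$, where the $A_j\subset\mathbb R^k$ are known nonempty compact convex sets. The parameter is $\theta=(\mu,\pi)$, where $\pi$ is a probability vector and $\mu\in\sum_j\pi_jA_j$. The criterion is the multinomial likelihood, so $M_I=\sum_jp_jA_j$.

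**Example 1: unit nonresponse.** An outcome lies in a known convex body $K$. It is either missing, giving $A_0=K$, or observed, giving $A_j=\{y_j\}$. The observable values $y_j$ affinely span $\mathbb R^k$. CCT's missing data example is the case $K=[0,1]$ with a binary outcome.

**Example 2: treatment effects on a categorical outcome.** Code $k+1$ categories as the vertices of a simplex $K\subset\mathbb R^k$. We observe a treatment $D\in\{0,1\}$ and $Y=Y(D)$, and the target is $\mu=E[Y(1)-Y(0)]$. With no restriction on selection, as in Manski (1990), the observed set is $Y-K$ if $D=1$ and $K-Y$ if $D=0$.

For $k=1$, Procedure 3 is valid in both examples. For $k\ge2$ and positive cell probabilities, Section 5 shows that it is always valid in the first and always invalid in the second.

## 4 Large Sample Properties

### 4.1 The limit of the profile QLR

**Assumption 4.1** (Regular model). *There are a map $\gamma:\Theta\to\mathbb R^d$ vanishing exactly on $\Theta_I$, and vectors $V_n\rightsquigarrow N(0,I_d)$, such that with $\Theta_n(R)=\{\theta:\sqrt n\|\gamma(\theta)\|\le R\}$:*

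*(i) $\sup_{\theta\in\Theta_n(R)}\big|Q_n(\theta)-\|\sqrt n\gamma(\theta)-V_n\|^2\big|=o_P(1)$ for every $R$;*

*(ii) $\lim_{R\to\infty}\limsup_n P\big(\inf_{\theta\notin\Theta_n(R)}Q_n(\theta)\le c\big)=0$ for every $c$.*

Let $M(\gamma)$ be the set of $\mu$ compatible with the reduced-form value $\gamma$. Thus $M(0)=M_I$.

**Assumption 4.2** (Differentiable convex identified set). *$M(\gamma)$ is nonempty, compact and convex for $\gamma$ near $0$, and $M_I$ has nonempty interior. There is a Lipschitz, positively homogeneous map $a:\mathbb R^k\to\mathbb R^d$, nonzero away from the origin, such that*
$$\sup_{\|u\|=1}\big|h_{M(\gamma)}(u)-h_{M_I}(u)-a(u)'\gamma\big|=o(\|\gamma\|).$$

**Discussion of Assumptions.** Assumption 4.1(i) is CCT's quadratic approximation in the interior case, with the information equality. Their local map $\gamma$ can be extended to $\Theta$ by a nonzero constant. Part (ii) says that contour sets concentrate at rate $n^{-1/2}$. Assumption 4.2 allows $M_I$ to have corners and flat faces.

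For $Z\sim N(0,I_d)$ define
$$w_a(z)=\sup_{u\ne0}\frac{(a(u)'z)_+^2}{\|a(u)\|^2},\qquad W_a=w_a(Z).$$

**Lemma 4.1.** *Under Assumptions 4.1 and 4.2, for every $c>0$,*
$$\lim_{n\to\infty}P\big(M_I\subseteq\widehat M(c)\big)=P(W_a\le c).$$

### 4.2 Coverage properties of the $\chi^2_k$ cutoff

**Definition.** The map $a$, and the model, are *single-shape* if
$$a(u)=Bu+h_K(u)\,b$$
for a $d\times k$ matrix $B$, a vector $b\in\mathbb R^d$ and a nonempty compact convex set $K$.

In this case $M(\gamma)$ is, to first order, $M_I$ translated by $B'\gamma$, with $|b'\gamma|K$ added or removed. If $k=1$, every positively homogeneous map is a combination of $u$ and $|u|$, so it is single-shape.

**Lemma 4.2.** *If $a$ is single-shape and nonzero away from the origin, then $P(W_a>c)\le P(\chi^2_k>c)$ for all $c>0$.*

The range of a single-shape map spans at most $k+1$ dimensions, so a $\chi^2_{k+1}$ bound is immediate. The lemma removes the extra degree of freedom for every $B$, $b$ and $K$. Equality holds when $b=0$.

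**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold in a single-shape model. Then for every $\alpha\in(0,1)$,*
$$\lim_{n\to\infty}P\big(M_I\subseteq\widehat M(\chi^2_{k,\alpha})\big)\ge\alpha.$$

**Remark 1.** Lemma 4.2 also extends Scheffé's (1953) method to bounds. Let $(\hat x,\hat r)\sim N((x,r),\Omega)$ with $\Omega$ known and nonsingular. Let $s(u)$ be the standard deviation of $u'\hat x+\hat rh_K(u)$. With probability at least $\alpha$,
$$u'x+rh_K(u)\le u'\hat x+\hat rh_K(u)+s(u)\sqrt{\chi^2_{k,\alpha}}\quad\text{for all }u.$$
So the constant used to cover the point $x$ also covers the set $x+rK$, for every $r\ge0$.

For the converse we use an operation that moves identified sets without changing their shapes. Append an independent i.i.d. $N(\tau,I_k)$ sample, with true value $\tau=0$, and add its average log-likelihood to $L_n$. Then replace the target by
$$\tilde\mu=\mu+\Lambda_1'\gamma(\theta)+\Lambda_2'\tau,$$
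where $\Lambda_1$ is $d\times k$ and $\Lambda_2$ is $k\times k$ and invertible. We call this a *point-identified shift*. The shifted model satisfies Assumptions 4.1 and 4.2, with reduced form $(\gamma,\tau)$ and derivative
$$\tilde a(u)=\big(a(u)+\Lambda_1u,\ \Lambda_2u\big).\tag{1}$$

**Theorem 4.2.** *Under Assumptions 4.1 and 4.2, the following are equivalent.*

*(a) The model is single-shape.*

*(b) For every $\alpha\in(0,1)$, Procedure 3 has limiting coverage at least $\alpha$ under every point-identified shift.*

*(c) For some $\alpha\in(0,1)$, Procedure 3 has limiting coverage at least $\alpha$ under every point-identified shift.*

A particular model that is not single-shape may still have correct coverage. The theorem shows that this then depends on how errors in the location of the set covary with errors in its shape. Among conditions unaffected by shifts, the condition in Theorem 4.1 cannot be weakened.

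### 4.3 The smallest valid cutoff

Let $\mathcal C_k(\sigma)$ be the class of coarsened-data models, with any number of cells, such that $M_I$ has nonempty interior,
$$A_j\subseteq\mathbb B\ \text{ for all }j,\qquad\text{and}\qquad \operatorname{Var}\big(h_{A_J}(u)\big)\ge\sigma^2\ \text{ for all }\|u\|=1.$$
These models satisfy our assumptions by Proposition 5.1. Let $c_k(\alpha,\sigma)$ be the infimum of the cutoffs $c>0$ for which $\widehat M(c)$ has limiting coverage at least $\alpha$ in each of them.

**Theorem 4.3.** *For fixed $k\ge2$ and $\alpha\in(0,1)$, as $\sigma\to0$,*
$$c_k(\alpha,\sigma)=(k-1)\log(1/\sigma)+O\big(\log\log(1/\sigma)\big).$$

The upper bound does not involve the number of cells. A covering argument using only the Lipschitz continuity of support functions gives twice this leading term. The sharp constant comes from their convexity.

### 4.4 A lower bound for all confidence sets

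Consider a family of models indexed by the true reduced form $\gamma$. Measure the excess of a CS $C_n$ by
$$e_n=\sqrt n\int\big(h_{C_n}(u)-h_{M(\gamma)}(u)\big)\,du,$$
where $du$ is the uniform probability on the unit sphere. This is half the scaled excess mean width.

**Theorem 4.4.** *Let $k\ge2$, $d\ge2$ and $\varepsilon\in(0,1)$. There is a likelihood model with i.i.d. $N(\gamma,I_d)$ data, $\|\gamma\|\le r_0$, $\dim\theta=k+d$, and smooth strictly convex identified sets, with the following properties.*

*(i) At $\gamma=0$, Assumptions 4.1 and 4.2 hold and $(1-\varepsilon)^2\|Z\|^2\le W_a\le\|Z\|^2$.*

*(ii) For every $r>0$ and every sequence of CSs $C_n$,*
$$\limsup_n\inf_{\|\gamma\|\le r_0/2}P_\gamma\big(M(\gamma)\subseteq C_n,\ e_n\le(1-\varepsilon)r\big)\le P(\chi^2_d\le r^2).$$

*(iii) For every $r>0$, the set $C_n=\widehat M(r^2)$ satisfies*
$$\liminf_n\inf_{\|\gamma\|\le r_0/2}P_\gamma\big(M(\gamma)\subseteq C_n,\ e_n\le(1+\varepsilon)r\big)\ge P(\chi^2_d\le r^2).$$

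By (i), no cutoff below $\chi^2_{d,\alpha}$ is valid in all regular models of these dimensions, even for $k=2$. By (ii) and (iii), changing the method does not help in the worst case.

**Remark 2.** CCT's scalar simulations show little difference between covering $M_I$ and covering $\mu$. In the model of Theorem 4.4, a given boundary point is covered with limiting probability $\alpha>1/2$ if the plug-in set is enlarged by $\Phi^{-1}(\alpha)/\sqrt n$. This is because the point has a single normal direction and $\|a(u)\|=1$ for unit $u$. Covering the whole set requires an average enlargement of order $\sqrt{d/n}$.

## 5 Sufficient Conditions and Examples

**Proposition 5.1.** *A coarsened-data model satisfies Assumptions 4.1 and 4.2 if $M_I$ has nonempty interior and $\operatorname{Var}(h_{A_J}(u))>0$ for all $u\ne0$. In that case*
$$a(u)'a(v)=\operatorname{Cov}\big(h_{A_J}(u),h_{A_J}(v)\big).$$

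**Proposition 5.2.** *Let all cell probabilities be positive and let $\alpha\in(0,1)$.*

*(i) In Example 1, Procedure 3 has limiting coverage at least $\alpha$, for every $k$ and $K$.*

*(ii) In Example 2 with $k\ge2$, its limiting coverage is strictly less than $\alpha$.*

Part (ii) needs no shift and no special choice of the data distribution.

Another single-shape example is the relative-magnitudes restriction of Rambachan and Roth (2023), with an optimally weighted minimum-distance criterion. The identified set for the $k$ post-treatment effects is a translate of $rK$. Here $K$ is a known polytope and $r$ is a fixed positive multiple of the largest absolute change in the pre-trend. If that largest change is nonzero and uniquely attained, then $r$ is differentiable and Theorem 4.1 applies.

By contrast, suppose that two coordinates can be missing separately and that complete observations also occur. Two segment shapes then vary separately, so Theorem 4.2 gives a shift under which coverage fails.

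## 6 Conclusion

Under Assumptions 4.1 and 4.2, CCT's Procedure 3 extends to $\mathbb R^k$ with $k$ degrees of freedom, for all point-identified shifts, exactly when the model is single-shape. Outside that class the necessary cutoff can be arbitrarily close to the projection cutoff.

Theorems 4.1–4.3 concern limits at a fixed data distribution. We have not treated nonconvex identified sets, reduced-form parameters on a boundary, or uniformity as the model approaches point identification.

## Appendix: Proofs

### A.1 Proof of Lemma 4.1

Write $h=h_{M_I}$ and
$$q_{n,R}(z)=\sup_{\mu\in M_I}\inf\{\|t-z\|^2:\|t\|\le R,\ \mu\in M(t/\sqrt n)\}.$$
We first show that $q_{n,R}(z_n)\to w_a(-z)$ whenever $z_n\to z$ and $\|z\|<R$.

*Lower bound.* Fix a unit vector $u$ and $\mu\in M_I$ with $u'\mu=h(u)$. Uniformly over feasible $t$, we have $a(u)'t\ge-o(1)$. Hence $\|t-z_n\|\ge-a(u)'z/\|a(u)\|-o(1)$. Now maximize over $u$.

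*Upper bound.* By compactness it suffices to consider $\mu_n\to\mu$ in $M_I$. Let $N=\{u:h(u)=u'\mu\}$, a closed convex cone on which $h$ is additive. For $u,v\in N$, subadditivity of $h_{M(\gamma)}$ gives
$$\big(a(u)+a(v)-a(u+v)\big)'\gamma\ge-o(\|\gamma\|)$$
for all small $\gamma$. So $a$ is additive on $N$, and $A=a(N)$ is a convex cone. It is closed because $a$ is continuous and nonzero on the unit sphere.

The cone $A$ contains no line. Indeed, $a(u)=-a(v)$ with $u,v\in N$ forces $v=-u$. Then $h(u)+h(-u)=0$, so $u=0$ because $M_I$ has interior. Consequently some $t_0$ satisfies $x't_0>0$ for all $x\in A\setminus\{0\}$.

Let $t_1=z+P_A(-z)$, where $P_A$ is metric projection. The standard properties of projection on a cone give
$$x't_1\ge0\ \ (x\in A),\qquad\|t_1\|\le\|z\|,\qquad\|t_1-z\|^2\le w_a(-z).$$
Put $t=t_1+\delta t_0$, with $\delta>0$ small enough that $\|t\|\le R$. On a neighborhood of the unit vectors in $N$, $a(u)'t$ is bounded below by a positive constant, and $h(u)\ge u'\mu_n$. On the rest of the sphere, $h(u)-u'\mu_n$ is eventually bounded below by a positive constant. Thus $\mu_n\in M(t/\sqrt n)$ for large $n$. Letting $\delta\to0$ proves the upper bound.

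It follows that $q_{n,R}(z)\to w_a(-z)$ uniformly on $\|z\|\le R-1$. Choose $r$, and then $R\ge r+1$, so that with arbitrarily high probability for large $n$,
$$\|V_n\|\le r\qquad\text{and}\qquad Q_n>r^2+1\ \text{ outside }\Theta_n(R).$$
Since $w_a(-V_n)\le r^2$ on this event, profiling can be restricted to $\Theta_n(R)$, apart from an event of vanishing probability. Therefore $PQ_n=w_a(-V_n)+o_P(1)$.

Finally, $w_a$ is continuous and homogeneous of degree two. Conditioning on $Z/\|Z\|$ shows that $W_a$ has no positive atoms, which completes the proof. ∎

### A.2 Proofs of Lemma 4.2 and Theorem 4.1

We construct a norm-preserving contraction from a hyperplane onto the range of $a$. Iterated projection on shrinking convex sets is a classical device. It underlies Moreau's (1977) sweeping process and the Sharafutdinov retraction.

*Reduction.* Replace $a(u)$ by $(a(u),\epsilon u,\epsilon h_K(u))$ and enlarge $Z$ accordingly. As $\epsilon\to0$, the lower limit of the resulting statistics is at least $W_a$. By Fatou's lemma, we may therefore assume that $(B,b)$ has rank $k+1$. Restricting to its range, we may take $d=k+1$. Translating $K$ and adjusting $B$, we may also assume $g:=h_K\ge0$.

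Define the decreasing family of closed convex cones
$$C_s=\{Bu+tb:t\ge sg(u)\},\qquad0\le s\le1.$$
Then $H=\partial C_0$ is a hyperplane and $\partial C_1=a(\mathbb R^k)$. Choose $\kappa$ such that $g(u)\|b\|\le\kappa\|Bu+tb\|$ for all $(u,t)$.

*One step.* Fix an integer $N>\kappa$. Put $D_j=C_{j/N}$ and let $P_j$ be projection on $D_j$. Adding $g(u)b/N$ to a point $x=Bu+tb$ shows that
$$\operatorname{dist}(x,D_j)\le\kappa\|x\|/N\qquad(x\in D_{j-1}).\tag{2}$$
Since $D_j$ is a convex cone, for such $x$ we have
$$\|x\|^2\ge\|P_jx\|^2=\|x\|^2-\operatorname{dist}(x,D_j)^2\ge(1-\kappa^2/N^2)\|x\|^2.$$

The map $P_j$ sends $\partial D_{j-1}$ into $\partial D_j$, because $\partial D_{j-1}$ misses the interior of $D_j$. It is also onto. Given $y\in\partial D_j$, take a unit outward normal $\nu$ at $y$. For $r\ge0$, the point $y+r\nu$ projects to $y$ and has distance $r$ from $D_j$. By (2) and $\kappa<N$, it lies outside $D_{j-1}$ for large $r$. Since $y\in D_{j-1}$, the ray meets $\partial D_{j-1}$.

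*The limit.* The composition $\Psi_N=P_N\circ\dots\circ P_1$ is a 1-Lipschitz map from $H$ onto $\partial C_1$, and
$$(1-\kappa^2/N^2)^{N/2}\|x\|\le\|\Psi_N(x)\|\le\|x\|.$$
By Arzelà–Ascoli, a subsequence converges locally uniformly to a 1-Lipschitz, norm-preserving map $\Psi:H\to\partial C_1$. This map is onto, because the $\Psi_N$-preimages of any fixed point are bounded.

So $\Psi$ maps the unit sphere of $H$ onto $\{a(u)/\|a(u)\|:u\neq0\}$, and $\Psi(x)'\Psi(y)\ge x'y$ for unit $x,y\in H$. Slepian's (1962) inequality states that, of two centered Gaussian processes with equal variances, the one with pointwise larger covariances has the stochastically smaller supremum. Taking suprema over unit $x\in H$,
$$P(W_a>c)=P\Big(\sup_x\Psi(x)'Z>\sqrt c\Big)\le P\Big(\sup_xx'Z>\sqrt c\Big)=P(\chi^2_k>c).$$
This proves Lemma 4.2. Theorem 4.1 follows from Lemma 4.1. ∎

### A.3 Proof of Theorem 4.2

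By (1), shifts preserve the single-shape property. So (a) implies (b), and (b) implies (c). Suppose that (a) fails, so that $k\ge2$, and fix $c>0$. We construct a shift with $P(W_{\tilde a}>c)>P(\chi^2_k>c)$.

*Step 1: some $g=z'a$ is neither convex nor concave.* Suppose otherwise, and let $E=\{z:z'a\text{ is linear}\}$. The unit sphere of $E^\perp$ splits into two disjoint closed sets, according to whether $z'a$ is convex or concave. The map $z\mapsto-z$ exchanges them, so connectedness forces $\dim E^\perp\le1$.

If $E^\perp=\{0\}$, then $a$ is linear. Otherwise choose a unit $b\in E^\perp$ with $b'a$ convex. Then $a=P_Ea+(b'a)b$, where $P_Ea$ is linear and $b'a$ is a support function. In both cases (a) holds, a contradiction.

*Step 2: this $g$ is neither convex nor concave on some line.* Suppose it is convex or concave on each line, and put $e(w)=g(w)+g(-w)$. The function $s\mapsto g(x+sw)$ has asymptotic slopes $-g(-w)$ and $g(w)$. If $e(w)\ge0$ it must be convex, so
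$$g(x+w)\le g(x)+g(w)\quad\text{for all }x.$$
If $e(w)\le0$, the reverse inequality holds. In particular, $g(x+w)=g(x)+g(w)$ whenever $e(w)\ge0\ge e(x)$.

Suppose $e(w)>0>e(x)$, and shrink $x$ so that $e(w+x)>0$. Two applications of this identity give
$$g(w)=g(w+x)+g(-x)=g(w)+e(x),$$
which is impossible. So $e$ has one sign, and $g$ is subadditive or superadditive. This contradicts Step 1.

The line so obtained misses the origin, because on a line through the origin $g$ is piecewise linear with at most one kink. Denote its direction by $w$.

*Step 3: three crossings.* Choose finitely many points on the line at which the piecewise linear interpolant of $g$ is neither convex nor concave. Discard interior nodes with no kink. Some two consecutive interior nodes then have kinks of opposite signs. Let $l$ be the affine function on the line that agrees with $g$ at these two nodes. At the two neighboring nodes, $g-l$ has strictly opposite signs. After a slight tilt of $l$ about the midpoint of the two inner nodes, $g-l$ alternates strictly in sign at the four nodes.

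A Lipschitz function on a line maps null sets to null sets, and maps the set where its derivative is zero to a null set. Also, $a$ is differentiable along the line almost everywhere. So we can add a small constant to $l$, keeping the alternation, in such a way that at every zero of $g-l$ the map $a$ is differentiable along the line and $g-l$ has nonzero derivative.

Pick three zeros $x_1$, $x_2$ and $x_3=\lambda x_1+(1-\lambda)x_2$, with $0<\lambda<1$. The vectors $x_1,x_2$ are linearly independent. Choose $\Lambda_1$ so that $r(u)=a(u)+\Lambda_1u$ vanishes at both. On the line, $z'r$ and $g-l$ differ by an affine function with two zeros, so they coincide. Therefore
$$b_j:=\frac{d}{ds}r(x_j+sw)\Big|_{s=0}\ \text{ satisfies }\ z'b_j\ne0\quad(j=1,2),\qquad z'r(x_3)=0.\tag{3}$$

*Step 4: the shift.* Complete $x_1,x_2$ to a basis, with coordinates $u=(u_1,u_2,y)$ and $y\in\mathbb R^{k-2}$. Put $\psi(u)=(1-\lambda)u_1-\lambda u_2$. Then $\psi(x_1)>0>\psi(x_2)$ and $\psi(x_3)=0$. Choose the invertible matrix $\Lambda_2$ so that (1) becomes
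$$a_\epsilon(u)=\big(r(u),\ \epsilon\psi(u),\ \epsilon^2(u_1+u_2),\ y/\epsilon\big).$$
Since $r$ is Lipschitz, for $j=1,2$ and every $(s,y)$,
$$\epsilon^{-1}a_\epsilon\big(x_j+\epsilon sw+\epsilon^2(0,0,y)\big)\to\big(sb_j,\ \psi(x_j),\ 0,\ y\big)\quad\text{as }\epsilon\to0.\tag{4}$$
Let $E_j$ be the $k$-dimensional span of these limits.

The direction of $a_\epsilon(x_3)$ converges to a unit vector $\nu$. It is proportional to $(r(x_3),0,0,0)$ if $r(x_3)\ne0$, and it equals $(0,0,1,0)$ otherwise. By (3), $\nu\notin E_1$.

Write the enlarged Gaussian vector as $\tilde Z=(\zeta,\xi_1,\xi_2,\xi_3)$, with $\xi_3\in\mathbb R^{k-2}$. Set $j=1$ if $\xi_1>0$ and $j=2$ if $\xi_1<0$. Then $P_{E_j}\tilde Z$ is a positive multiple of one of the limits in (4). Hence, almost surely,
$$\liminf_{\epsilon\to0}W_{a_\epsilon}\ge\max\{W_0,(\nu'\tilde Z)_+^2\},\qquad W_0=\xi_1^2+\|\xi_3\|^2+\frac{(b_j'\zeta)^2}{\|b_j\|^2}.$$
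Conditioning on $\xi_1$ shows that $W_0\sim\chi^2_k$.

The set $\{\xi_1>0,\ W_0<c<(\nu'\tilde Z)_+^2\}$ is open. It is nonempty: take a large multiple of $\nu-P_{E_1}\nu$ and add a small positive $\xi_1$ coordinate. So it has positive probability. By Fatou's lemma,
$$\liminf_{\epsilon\to0}P(W_{a_\epsilon}>c)>P(\chi^2_k>c).$$
Taking $c=\chi^2_{k,\alpha}$ and applying Lemma 4.1 shows that (c) fails. ∎

### A.4 Proof of Theorem 4.3

Put $m=k-1$ and $\ell=\log(1/\sigma)$, and take $\sigma$ small. Constants $C$ depend only on $k$ and $\alpha$. By Lemma 4.1 and Proposition 5.1, it suffices to bound the $\alpha$ quantile of $W_a$.

**Lower bound.** Let $\delta=4\sigma\ell$. A packing of the sphere gives $N\asymp\delta^{-m/2}$ unit vectors with $u_i'u_j\le1-\delta$ for $i\ne j$. Let $\epsilon_1,\dots,\epsilon_N$ be fair Bernoulli variables and let $X$ be uniform on $\{-\sigma,\sigma\}^k$, all independent. The observed set is
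$$A_J=X+\tfrac12\operatorname{conv}\big((1-\delta)\mathbb B\cup\{u_i:\epsilon_i=1\}\big).$$
This model is in $\mathcal C_k(\sigma)$, and $h_{A_J}(u_i)=u_i'X+(1-\delta+\delta\epsilon_i)/2$.

At $u_i$, the standardized Gaussian limit is therefore
$$\frac{\zeta_i+u_i'\xi/\ell}{\sqrt{1+\ell^{-2}}},$$
where the $\zeta_i\sim N(0,1)$ and $\xi\sim N(0,I_k)$ are independent. With probability tending to one, $\max_i\zeta_i\ge(2\log N-2\log\log N)^{1/2}$. Since $2\log N=m\ell-O(\log\ell)$, we get $W_a\ge m\ell-C\log\ell$ with probability tending to one.

**Upper bound.** Fix a model in $\mathcal C_k(\sigma)$. Put $H=h_{A_J}$, $h=EH$ and $f=H-h$. Let $N(\eta)$ be the $L^2$ covering number of $\{f(u)/\|f(u)\|_2:u\ne0\}$. We will show that
$$N(\eta)\le\big(C\ell\sigma^{-1/2}/\eta\big)^m,\qquad0<\eta\le1.\tag{5}$$
The exponent of $\sigma$ is the one for approximating a single convex body (Dudley, 1974; Arya, da Fonseca and Mount, 2016). Step 1 reduces the studentized process to such a body.

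*Step 1: one convex function controls the process.* Define
$$\rho(u)=h(u)+\|f(u)_+\|_2.$$
The functional $\mathcal R(X)=EX+\|(X-EX)_+\|_2$ is the mean-semideviation risk measure (see Fischer, 2003). It is sublinear. It is also monotone, because $X\le0$ implies $(X-EX)_+\le-EX$ and hence $\mathcal R(X)\le0$. So $\rho=\mathcal R(H)$ is the support function of a compact convex set $K_0\subseteq\mathbb B$.

Write $\Delta F(u;x)=F(u+x)+F(u-x)-2F(u)$. For $0<\delta\le1$, convexity of $H$ and $h$ gives
$$\pm\big(f(u+\delta x)-f(u)\big)\le\delta\big(f(u\pm x)-f(u)+\Delta h(u;x)\big).$$
Hence
$$|f(u+\delta x)-f(u)|\le\delta\big(f(u+x)_++f(u-x)_++|f(u)|+\Delta h(u;x)\big).$$
Taking norms yields
$$\|f(u+\delta x)-f(u)\|_2\le\delta\big(\Delta\rho(u;x)+3\|f(u)\|_2\big).\tag{6}$$

*Step 2: smoothing.* We use the log-Laplace transform, as in Klartag (2006). Let $X$ be uniform on $K_1=K_0+\mathbb B\subseteq2\mathbb B$, and put $\Gamma(u)=\log Ee^{u'X/\sigma}$. Shrinking $K_1$ by the factor $\sigma$ about a maximizer of $u'x$ gives a subset of probability $\sigma^k$. Therefore
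$$h_{K_1}(u)/\sigma-4\|u\|-k\ell\le\Gamma(u)\le h_{K_1}(u)/\sigma.$$
So, for $\|u\|\le\sqrt k$ and $\|x\|\le1$,
$$\Delta\rho(u;x)\le\Delta h_{K_1}(u;x)\le\sigma\big(\Delta\Gamma(u;x)+C\ell\big).\tag{7}$$

By homogeneity it suffices to cover the $2k$ faces of $[-1,1]^k$, on which $\|f(u)\|_2\ge\sigma$. Consider the face $u=(v,1)$, $v\in[-1,1]^m$; the others are treated in the same way. Define
$$G(v)=\Gamma(v,1)+\|v\|^2/2,\qquad\|x\|_v^2=x'\nabla^2G(v)x\ge\|x\|^2.$$

We use two known facts. The log-Laplace transform of the uniform law on a convex body is self-concordant, meaning that $|D^3\Gamma[x,x,x]|\le2(D^2\Gamma[x,x])^{3/2}$ (Bubeck and Eldan, 2015, Section 4). The function $G$ inherits this inequality. For a self-concordant function (Nesterov and Nemirovskii, 1994, Theorem 2.1.1),
$$\|x\|_v\le\tfrac12\quad\Longrightarrow\quad\tfrac14\nabla^2G(v)\preceq\nabla^2G(v+x)\preceq4\nabla^2G(v).\tag{8}$$

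For $\|x\|_v\le1/2$, (8) gives $\Delta G(v;x)\le1$. Then (7) gives $\Delta\rho((v,1);(x,0))\le C\sigma\ell$. By (6),
$$\|\bar v-v\|_v\le\delta/2\quad\Longrightarrow\quad\|f(\bar v,1)-f(v,1)\|_2\le C\delta\ell\,\|f(v,1)\|_2.\tag{9}$$
The two normalized variables are then within $2C\delta\ell$ of each other in $L^2$.

*Step 3: counting.* Consider disjoint ellipsoids $\mathcal E_i=\{v:\|v-v_i\|_{v_i}\le\delta/10\}$ centered in the face. They lie in $[-2,2]^m$. By (8), each satisfies
$$\int_{\mathcal E_i}(\det\nabla^2G)^{1/2}\ge\delta^m/C.$$
On $[-2,2]^m$ the map $\nabla G$ is injective and bounded by $C/\sigma$. Cauchy–Schwarz and a change of variables give
$$\int_{[-2,2]^m}(\det\nabla^2G)^{1/2}\le\big(4^m\operatorname{vol}\nabla G([-2,2]^m)\big)^{1/2}\le C\sigma^{-m/2}.$$
So there are at most $C\delta^{-m}\sigma^{-m/2}$ such ellipsoids.

Take a maximal family. For any $v$ in the face, its own ellipsoid meets some $\mathcal E_i$ at a point $y$. Using (8) twice,
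$$\|v-v_i\|_{v_i}\le4\|v-y\|_v+\|y-v_i\|_{v_i}\le\delta/2.$$
Together with (9) and the choice $\delta=\eta/(2C\ell)$, this proves (5).

*Step 4: the supremum.* Take $\eta=1/\ell$. By a union bound, with probability at least $(1+\alpha)/2$, the maximum of the standardized Gaussian process over an $\eta$-net is at most
$$(2\log N(\eta)+C)^{1/2}\le(m\ell+C\log\ell)^{1/2}.$$
By Dudley's entropy bound, the expected supremum of its increments over distances at most $\eta$ is at most
$$C\int_0^\eta\sqrt{\log(1+N(t))}\,dt\le C\ell^{-1/2}.$$
Markov's inequality now shows that, with probability at least $\alpha$,
$$\sqrt{W_a}\le(m\ell+C\log\ell)^{1/2}+C\ell^{-1/2}.$$
Squaring completes the proof. ∎

### A.5 Proof of Theorem 4.4

*The model.* Let $\omega$ be the uniform probability on the unit sphere of $\mathbb R^d$, and let $\delta>0$. Approximate $\omega$ by equal masses at finitely many points. Split the range of $u_1$ into the same number of intervals of equal $du$-probability. Let $a(u)$ equal the corresponding point on most of each interval, and join successive values by smooth paths on the sphere. This is possible because $k,d\ge2$. We obtain a smooth map between unit spheres whose image law $\nu$ is within Wasserstein-1 distance $\delta$ of $\omega$. Extend $a$ homogeneously.

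For small $r_0$ and $\|\gamma\|\le r_0$, the Hessian of $\|u\|+a(u)'\gamma$ is positive definite on $u^\perp$ for every $u\neq0$. So this function is the support function of a smooth strictly convex body $M(\gamma)$. Take
$$\Theta=\{(\mu,\gamma):\|\gamma\|\le r_0,\ \mu\in M(\gamma)\}.$$
Whenever $\|\bar X_n\|\le r_0$, we have $Q_n=n\|\bar X_n-\gamma\|^2$. So both assumptions hold at $\gamma=0$.

*Part (i).* For small $\delta$, the support of $\nu$ is $\varepsilon$-dense in the sphere. The stated bounds follow.

For the other parts, let $S\ni0$ be compact and convex, and put $R=\max_{s\in S}\|s\|$. Then $h_S$ is $R$-Lipschitz and $\int h_S\,d\omega\ge R\int(v_1)_+\,d\omega(v)$. So for small $\delta$, simultaneously for all such $S$,
$$(1-\varepsilon)\int h_S\,d\omega\le\int h_S\,d\nu\le(1+\varepsilon)\int h_S\,d\omega.\tag{10}$$

*Part (iii).* Let $Z=\sqrt n(\bar X_n-\gamma)$. For large $n$, on the event $\|Z\|\le r$, the set $\widehat M(r^2)$ covers $M(\gamma)$. Its excess is $e_n=\int h_S\,d\nu$ with $S=Z+r\mathbb B\ni0$. Since $\int h_S\,d\omega=r$, the claim follows from (10).

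*Part (ii).* Define the data-dependent compact convex set
$$S_n=\{\bar\gamma:\|\bar\gamma\|\le r_0,\ h_{M(\bar\gamma)}\le h_{C_n}\}.$$
On the event in (ii), $\gamma\in S_n$, and $S=\sqrt n(S_n-\gamma)$ satisfies $\int h_S\,d\nu\le e_n\le(1-\varepsilon)r$. By (10), $\int h_S\,d\omega\le r$. Urysohn's inequality states that balls maximize volume among convex sets of given mean width. Thus
$$\operatorname{vol}(S_n)\le\operatorname{vol}(rn^{-1/2}\mathbb B).$$

We finish with the usual Bayes argument for minimax volume (see Stein, 1962). Draw $\gamma$ uniformly from $(r_0/2)\mathbb B$. The posterior is $N(\bar X_n,I_d/n)$ conditioned on this ball, and its normalizing constant $\beta_n$ tends to one in probability. Among sets of given volume, a ball centered at $\bar X_n$ has the largest $N(\bar X_n,I_d/n)$ measure. So the posterior probability of the event is at most
$$\min\{1,\ P(\chi^2_d\le r^2)/\beta_n\}.$$
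Take expectations, and bound the infimum over $\gamma$ by the prior average. ∎

### A.6 Proofs for Section 5

**Proof of Proposition 5.1.** Let $\Omega$ be the covariance matrix of $(1\{J=j\})_{j=1}^d$, and put $\gamma=\Omega^{-1/2}(\pi_j-p_j)_{j=1}^d$. The usual expansion of the multinomial likelihood gives Assumption 4.1(i).

If $\|V_n\|\le R/3$, that expansion shows that $Q_n$ is at most $R^2/9+o_P(1)$ at $\gamma=0$ and at least $4R^2/9-o_P(1)$ on $\sqrt n\|\gamma\|=R$. Since $Q_n$ is convex in $\gamma$, part (ii) follows.

Finally, $h_{M(\gamma)}=\sum_j\pi_jh_{A_j}$. So Assumption 4.2 holds with no remainder and
$$a(u)=\Omega^{1/2}\big(h_{A_j}(u)-h_{A_0}(u)\big)_{j=1}^d.$$
This also gives the covariance formula. ∎

**Proof of Proposition 5.2.** (i) The spanning condition and $p_0>0$ give the hypotheses of Proposition 5.1. Since $h_{A_j}(u)-h_{A_0}(u)=u'y_j-h_K(u)$, the model is single-shape. Theorem 4.1 applies.

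(ii) Here
$$h_{A_J}(u)=h_K(u)+u'(2D-1)Y+Dg(u),\qquad g(u)=h_K(-u)-h_K(u).$$
The vector $((2D-1)Y,D)$ has nonsingular covariance and $M_I$ has interior, so Proposition 5.1 applies. The law of $W_a$ depends only on the products $a(u)'a(v)$. We may therefore take $a(u)=Bu+g(u)b\in\mathbb R^{k+1}$, with $(B,b)$ invertible. The function $g$ is odd. It is not linear, because a simplex of dimension at least two is not centrally symmetric.

Let $F^\pm$ be the unit vectors $Bu+tb$ with $\pm(t-g(u))\ge0$. These closed sets are antipodal and cover the sphere. Their intersection $F=\{a(u)/\|a(u)\|:u\neq0\}$ is null, so each has uniform measure $1/2$.

Write $F_r$ for the open geodesic $r$-neighborhood of $F$, and $|\cdot|$ for uniform measure. Every path from $F^+$ to $F^-$ meets $F$. Hence $F_r=F_r^+\cap F_r^-$, and
$$|F_r|=|F_r^+|+|F_r^-|-1.$$
By the spherical isoperimetric inequality, a hemisphere has the smallest $r$-neighborhood among sets of measure $1/2$. So $|F_r|$ is at least the measure of the $r$-neighborhood of an equator.

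This inequality is strict for $r$ slightly below $\pi/2$. Indeed, $F$ is symmetric, and it spans $\mathbb R^{k+1}$ because $g$ is not linear. By compactness, every unit vector is then within some fixed distance $r_1<\pi/2$ of $F$. So $|F_r|=1$ for $r>r_1$.

Finally, $W_a>c$ exactly when $\|Z\|^2>c$ and $Z/\|Z\|\in F_r$, where $r=\arccos(\sqrt c/\|Z\|)$. With an equator in place of $F$, this event has probability $P(\chi^2_k>c)$. Conditioning on $\|Z\|$, which has unbounded support, gives $P(W_a>c)>P(\chi^2_k>c)$ for every $c>0$. Lemma 4.1 completes the proof. ∎
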